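# The Cost of Pooling Trust in Negative Feedback Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A negative feedback system receives abuse reports, or flags. It must accept, reject or manually test each one, and only a test reveals whether a flag is correct. Sandler and Muthukrishnan showed how to monitor one user. They asked how to use item attributes, and how to group users who each send few flags.

We determine the minimax number of tests for both questions in the following model. The honest flags form an unknown group from a known family $\mathcal G$, and each is false with probability at most $p<\varepsilon<1/2$. An adversary controls all other flags, the arrival order and the moment at which the stream stops. On every stream, the expected number of errors must be at most $\varepsilon$ times the expected number of flags. We count the tests spent on the honest group and prove the following.

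- For every family and every horizon $N$, the optimum is $\Theta(\ln N+\Phi_N(\mathcal G))$. Here $\Phi_N$ is an explicit combinatorial quantity, and the constants depend only on $p$ and $\varepsilon$.
- For a fixed family, the optimum is either linear in $N$ or equal to $(w+o(1))\ln N/\mathrm{KL}(p\|\varepsilon)$, where $w$ is an integer determined by the family.
- With $h$ honest accounts, $k$ malicious accounts and $N\ge h+k$, the optimum is $\Theta(\ln N+h\ln(1+k/h))$.

One monitor per family attains the upper bounds without knowing $p$ or $N$. It is not computationally efficient in general. For accounts, a simple version tuned to $p$ uses $O(1)$ arithmetic operations per flag and tests $O(k+\ln N)$ honest flags, however many honest accounts there are.

**Keywords:** Negative Feedback Systems, Sybil Attacks, Online Learning, Lower Bounds

## 1. INTRODUCTION

Online platforms rely on their users to report unsuitable content. Reports can be mistaken or malicious, and human review is expensive, so a platform needs a rule for when to act on a report without checking it.

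Sandler and Muthukrishnan [17] ask two things of such a rule: it should make few errors against every user, and it should perform few tests on honest ones. Their algorithm, APT, keeps a separate record for each user. It therefore tests the first flag of every account, and it saves little when most flags come from occasional users. They close by proposing to group users and to learn from item attributes.

Both proposals let a test of one flag reduce the scrutiny of others, and an attacker can exploit this. Fake accounts can behave well until their group is trusted. They can also behave badly on purpose, so that honest users are tested more. Moreover, a test never says whether a sender is honest, since attackers can tell the truth and honest users can err. In this paper we determine how much trust can be pooled under these conditions.

### 1.1 Our Formulation

Fix $\varepsilon\in(0,1/2)$ and a countable set $\mathcal X$ of attribute values. An attribute may record the account, its history, or features of the item.

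At step $t$ an *environment* produces a flag $(x_t,y_t)\in\mathcal X\times\{0,1\}$, where $y_t=1$ means that the flag is false. The environment may use its own coins and the whole history, including the monitor's past actions. The *monitor* sees $x_t$ and then accepts, rejects or tests the flag. It learns $y_t$ only if it tests. An *error* is an accepted false flag or a rejected true flag.

- A monitor is **safe** if, for every environment and every bounded stopping time $\tau$ of that environment,
$$\mathrm E[\text{errors among the first }\tau\text{ flags}]\le\varepsilon\,\mathrm E[\tau].$$
- A group $g\subseteq\mathcal X$ is **$p$-standard** in an environment if $\Pr[y_t=1\mid\text{history},x_t]\le p$ whenever $x_t\in g$. Nothing is assumed about the attributes or about flags outside $g$.

The guarantee in [17] is stated for deterministic $\tau$. We allow stopping times because users decide when to leave. This strengthens our upper bounds, and our lower bounds use it. The test-accept algorithm of [17] is safe in this sense: its error estimate never exceeds $\varepsilon t$ and differs from the true count by a martingale.

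Let $\mathcal G$ be a family of groups, at least one of them nonempty. Among the first $N$ flags, let $n_g(N)$ be the expected number that lie in $g$, and let $t_g(N)$ be the expected number that lie in $g$ and are tested. We study
$$t^*(\mathcal G,N)=\inf_{\text{safe monitors}}\ \sup_{g\in\mathcal G}\ \sup_{\text{environments where }g\text{ is }p\text{-standard}}t_g(N).$$
Tests outside $g$ are not charged, because an adversary can force linearly many tests of its own flags.

**Trees.** For $\mathcal H\subseteq\mathcal G$, write $\mathcal H_x^1=\{g\in\mathcal H:x\in g\}$ and $\mathcal H_x^0=\mathcal H\setminus\mathcal H_x^1$. An *$\mathcal H$-tree* is a finite tree in which each internal node has two children and a label from $\mathcal X$, and each leaf is realized by some $g\in\mathcal H$. This means that the path to the leaf turns right at labels in $g$ and left at labels outside $g$. For $0<\rho<1$ define
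$$Z_n^\rho(\mathcal H)=\max_{\mathcal H\text{-trees of depth}\le n}\ \sum_{\text{leaves}}\rho^{\,\text{number of right turns}},\qquad \Phi_n(\mathcal G)=\ln Z_n^{1/2}(\mathcal G),$$
with $Z_n^\rho(\emptyset)=0$.

The *Littlestone dimension* [13] of $\mathcal G$ is the supremum of the depths of complete $\mathcal G$-trees. A *$(w,D)$-tree* is one in which every path ends at its $w$th right turn or its $D$th left turn, whichever comes first. The *width* $w(\mathcal G)$ is the least $w\ge1$ such that, for some $D$, none of the families $\mathcal G_x^1$ has a $(w,D)$-tree. It is finite exactly when the Littlestone dimension is finite (Lemma 2.1).

### 1.2 Our Contributions

Write $\mathrm{KL}(p\|q)$ for the divergence between Bernoulli distributions. Our main result covers every family and every horizon.

**THEOREM 1.1.** *Let $0\le p<\varepsilon<1/2$. There are $c,C>0$, depending only on $p$ and $\varepsilon$, such that for every $\mathcal G$ and every $N\ge2$,*
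$$c\,(\ln N+\Phi_N(\mathcal G))\le t^*(\mathcal G,N)\le C\,(\ln N+\Phi_N(\mathcal G)).$$

For a fixed family there are only two growth rates, and in the slower case we find the exact constant.

**THEOREM 1.2.** *Let $0\le p<\varepsilon<1/2$ and fix $\mathcal G$. If $\mathcal G$ has finite Littlestone dimension, then as $N\to\infty$,*
$$t^*(\mathcal G,N)=\big(w(\mathcal G)+o(1)\big)\frac{\ln N}{\mathrm{KL}(p\|\varepsilon)}.$$
*Otherwise $t^*(\mathcal G,N)\ge(1/2-\varepsilon)N$ for every $N$.*

When the attribute is the account, Theorem 1.1 gives the cost of a Sybil attack.

**COROLLARY 1.3.** *Let $0\le p<\varepsilon<1/2$ and $h,k\ge1$. Let $\mathcal G$ consist of the $h$-element subsets of $h+k$ accounts. For $N\ge h+k$,*
$$t^*(\mathcal G,N)=\Theta\big(\ln N+h\ln(1+k/h)\big),$$
*with constants depending only on $p$ and $\varepsilon$.*

Two families on an infinite set of accounts illustrate the asymmetry. "All but at most $k$ accounts are honest" has width 1, and each attacker adds only a constant number of tests. "At most $h$ accounts are honest" has width $h$. So against unlimited fake accounts, each honest account must pay the full $\ln N/\mathrm{KL}(p\|\varepsilon)$.

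We also treat groups whose error rate reaches or exceeds the budget.

**THEOREM 1.4.** *Let $\varepsilon\le p<1/2$. A safe monitor with*
$$t_g(N)\le(1-\varepsilon/p)\,n_g(N)+o(N),$$
*uniformly over environments and $p$-standard groups $g\in\mathcal G$, exists if and only if $\mathcal G$ has finite Littlestone dimension. The coefficient $1-\varepsilon/p$ cannot be lowered.*

All these upper bounds are attained by Algorithm 2, which depends only on $\mathcal G$ and $\varepsilon$. It never rejects a flag without testing it, and its bounds hold for all standard groups at once. The lower bounds allow the monitor to know $p$ and $N$ and to use all three actions.

### 1.3 Related Work and Technical Overview

For one user, the test-accept algorithm of [17] is shown to use about $N^{p/\varepsilon}$ tests at most when $0<p<\varepsilon$, and at most four times the optimal rate when $p>\varepsilon$. The one-stream problem is older in quality control. Dodge [3] introduced continuous sampling plans. Wald and Wolfowitz [19] bounded outgoing quality without a stochastic assumption, and Lieberman and Solomon [12] let the sampling rate fall geometrically after clean runs.

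Several learning models share our feedback. Gangrade et al. [6] trade $N^\mu$ mistakes against $\tilde O(N^{1-\mu})$ excess abstentions, relative to error-free classifiers from a finite class. Baharav et al. [1] minimize queries under an error-rate constraint in a stochastic model. Kiyani et al. [10] control errors on arbitrary streams by adjusting thresholds on a given score. Charging only for abstentions on honest inputs follows Goel et al. [7]. Reputation systems with guarantees for honest users under attack were given by Resnick and Sami [16] and Christiano [2], for other objectives. We know of no earlier characterization of $t^*$.

Trees with few right turns come from apple tasting. The underlying tradeoff is due to Helmbold et al. [8]. Raman et al. [15] define the *effective width* $W$ and use it to obtain the rates $1$, $\sqrt N$ and $N$. Our width is a variant of theirs and equals $W-1$ or $W$. The quantity $Z_n^\rho$ is a discounted form of the contextual Shtarkov sum of Liu et al. [14], and our rule for dividing capital adapts normalized maximum likelihood [14, 18]. In those problems the learner can observe the label that the hypothesis predicts. Here membership in $g$ is never reported.

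The upper bound combines betting [9, 20], experts that may decline to advise [5], and the use of wealth as an error budget [4]. Bettors underwrite flags, and the amount staked sets the odds against a test.

The lower bound uses the change-of-measure method of Lai and Robbins [11]. Its main obstacle is that a monitor can save error budget on one part of a tree and spend it on another. We overcome this by making each honest burst of flags a fixed multiple of the time an impostor would have survived in its place. The burst then costs many tests however much was saved, while safety keeps the whole stream short.

## 2. ALGORITHM AND INTUITION

Suppose that bettors stake a total of $S$ on a flag. We test with probability $1/(1+S)$ and accept otherwise. If we test, the bettors gain $S(\varepsilon-y)$. Whatever $y$ is, the expected error plus the expected gain equals
$$\frac{Sy}{1+S}+\frac{S(\varepsilon-y)}{1+S}=\frac{\varepsilon S}{1+S}\le\varepsilon.\tag{1}$$
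Since capital stays nonnegative, the monitor is safe. The same calculation bounds the expected capital by $\varepsilon N$. But a bettor who backs exactly the honest flags grows exponentially in the number of honest tests, so there can be few such tests.

We first apply this to accounts. Choose $q\in(p,\varepsilon)$ and put
$$\lambda=\frac{\varepsilon-q}{\varepsilon(1-\varepsilon)},\qquad G=\mathrm{KL}(p\|\varepsilon)-\mathrm{KL}(p\|q)>0,\qquad u=e^{-G/2}.$$

> **Algorithm 1: Pooled Testing for Accounts**
>
> 1. Test the first flag. Set $W=\varepsilon$. Every account $i$ starts with $s_i=u$.
> 2. Test each later flag from account $i$ with probability $1/(1+\lambda s_iW)$, and accept it otherwise.
> 3. After such a test with result $y$, let $f=1+\lambda s_i(\varepsilon-y)$. Set $W\leftarrow fW$ and $s_i\leftarrow s_i(1+\lambda(\varepsilon-y))/f$.

**General families.** Here we divide capital among guesses about which tested flags belong to $g$. The division uses the recursion
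$$Z_n^\rho(\mathcal H)=\max\Big\{Z_{n-1}^\rho(\mathcal H),\ \max_x\big[Z_{n-1}^\rho(\mathcal H_x^0)+\rho Z_{n-1}^\rho(\mathcal H_x^1)\big]\Big\},\tag{2}$$
which follows by looking at the root of a tree. The maxima exist because only finitely many values are possible. Note that $Z_n^\rho$ is monotone in $n$ and $\mathcal H$, and is at least 1 on nonempty families. The following facts are proved in Appendix A.

**LEMMA 2.1.**

(a) $\ln Z_n^\rho(\mathcal G)\le\frac{2}{1-\rho}\Phi_n(\mathcal G)$.

(b) $\Phi_{m+n}(\mathcal G)\le\Phi_m(\mathcal G)+\Phi_n(\mathcal G)$, *and* $\Phi_n(\mathcal G)\le n$.

(c) *If $w,D\ge1$ and $\mathcal H$ has no $(w,D)$-tree, then $Z_n^\rho(\mathcal H)\le(n+1)^{w-1}(1-\rho)^{1-D}$.*

(d) *$w(\mathcal G)$ is finite if and only if $\mathcal G$ has finite Littlestone dimension.*

A *type* is a tuple $\kappa=(\theta,q,\rho,2^j)$ with $j\ge0$. The *tolerance* $\theta$ is either $\varepsilon$ or a rational in $(\varepsilon,1/2]$. The numbers $q\in(0,\theta)$ and $\rho\in(0,1)$ are rational. Fix a strictly positive distribution $\pi_0$ on the triples $(\theta,q,\rho)$, independent of $\mathcal G$, and put
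$$\pi(\kappa)=\frac{\pi_0(\theta,q,\rho)}{(j+1)(j+2)},\qquad\lambda=\frac{\theta-q}{\theta(1-\theta)}\le2,\qquad b_t=\frac{\varepsilon}{1+\ln t}.$$
The factor $1+\lambda(\theta-y)$ equals $q/\theta$ when $y=1$ and $(1-q)/(1-\theta)$ when $y=0$.

A *purse* has a type and a state $(\mathcal H,n,c)$, consisting of a nonempty subfamily, a counter and an amount of capital. A purse with counter 0 is inactive.

> **Algorithm 2: Pooled Testing**
>
> Start with no purses. At step $t$, given the attribute $x$:
>
> 1. *Offer.* Each active purse computes $\sigma=\rho Z_{n-1}^\rho(\mathcal H_x^1)/Z_n^\rho(\mathcal H)$ and offers $\lambda\sigma c$. Let $S_\theta$ be the total offer of tolerance $\theta$, and let $M_\theta=(\theta-\varepsilon)S_\theta$.
> 2. *Ration.* Let $a_\theta$ be the largest number in $[0,1]$ with $a_\theta M_\theta\le\max\{0,\ \varepsilon-b_t-\sum_{\theta'<\theta}M_{\theta'}\}$.
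> 3. *Act.* Let $S=\sum_\theta a_\theta S_\theta$. Test with probability $1/(1+S)$. Otherwise accept and change nothing.
> 4. *Settle.* After a test with result $y$, replace each active purse by two purses of the same type,
> $$\big(\mathcal H_x^1,\ n-1,\ \sigma c\,[1+a_\theta\lambda(\theta-y)]\big)\quad\text{and}\quad\big(\mathcal H_x^0,\ n-1,\ (1-\sigma)c\big).$$
> Then open a purse $(\mathcal G_x^1,\,2^j,\,\pi(\kappa)b_t)$ for each type $\kappa$. Discard purses whose family is empty.

By (2), $\sigma\in[0,1]$. We always have $a_\varepsilon=1$. Larger tolerances are needed only for Theorem 1.4.

Step 2 serves low tolerances first. If we lay out disjoint intervals of lengths $M_\theta$ from 0 in order of $\theta$, then $a_\theta M_\theta$ is the length of the part lying below $\varepsilon-b_t$. Hence
$$\sum_{\theta'\le\theta}a_{\theta'}M_{\theta'}\le\varepsilon-b_t,\quad\text{with equality if }a_\theta<1.\tag{3}$$

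## 3. ANALYSIS

### 3.1 Adversarial Users

Let $W_t$ be the total capital after $t$ steps, with $W_0=0$, and let $e_t$ be the number of errors so far.

**THEOREM 3.1.** *Algorithms 1 and 2 are safe. In every environment they satisfy $\mathrm E[W_N]\le\varepsilon N$.*

**Proof.** We show that $e_t+W_t-\varepsilon t$ is a supermartingale. For Algorithm 1, the first step adds $\varepsilon$ to the capital and makes no error, and (1) covers the later steps.

For Algorithm 2, condition on the past and on $(x_t,y_t)$. A test changes the capital by at most $\sum_\theta a_\theta S_\theta(\theta-y_t)+b_t$. By (3), the expected increase of $e_t+W_t$ is at most
$$\frac{Sy_t+\sum_\theta a_\theta S_\theta(\theta-y_t)+b_t}{1+S}=\frac{\varepsilon S+\sum_\theta a_\theta M_\theta+b_t}{1+S}\le\varepsilon.$$
Since $0\le W_t\le2W_{t-1}+\varepsilon$, all variables are bounded on bounded horizons. Optional stopping gives $\mathrm E[e_\tau]+\mathrm E[W_\tau]\le\varepsilon\,\mathrm E[\tau]$, which implies both claims. ∎

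### 3.2 Standard Groups

**THEOREM 3.2.** *Let $p<\varepsilon$. If a $p$-standard group $g$ contains all but at most $k$ accounts, then Algorithm 1, which does not know $k$, satisfies*
$$t_g(N)\le1+\frac2G\Big(\ln N+k\ln\frac1{1-u}\Big).$$

**Proof.** Ignore the first flag. Let $L_i$ be the product of the factors $1+\lambda(\varepsilon-y)$ over the tests of account $i$. By induction,
$$W=\varepsilon\prod_i(1-u+uL_i),\qquad s_i=\frac{uL_i}{1-u+uL_i}.$$
An account outside $g$ contributes a factor of at least $1-u$. An account in $g$ that was tested $r\ge0$ times contributes at least $u^rL_i$. Therefore
$$\ln\frac{W_N}{\varepsilon}\ge\sum_{\text{tests in }g}\Big[\ln(1+\lambda(\varepsilon-y_t))-\frac G2\Big]-k\ln\frac1{1-u}.$$
Each summand has conditional mean at least $G/2$. By Theorem 3.1 and Jensen's inequality, the left side has mean at most $\ln N$. ∎

We turn to Algorithm 2. Given $g$, let $I$ be the set of steps up to $N$ at which a flag of $g$ is tested, omitting the first such step. Thus $t_g(N)\le1+\mathrm E|I|$.

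**LEMMA 3.3.** *Let $g\in\mathcal G$ be $p$-standard. Let $\kappa=(\theta,q,\rho,n)$ be a type with $n\ge N$, and put $G=\mathrm{KL}(p\|\theta)-\mathrm{KL}(p\|q)$. Then*
$$G\,\mathrm E\sum_{t\in I}a_\theta(t)-\ln\frac1\rho\;\mathrm E|I|\ \le\ \Lambda:=\ln(1+\varepsilon N)+\ln\frac1{\pi(\kappa)b_N}+\ln\max_xZ_n^\rho(\mathcal G_x^1).$$

**Proof.** The first test in $g$, say at attribute $x_0$, opens a purse of type $\kappa$ whose family $\mathcal G_{x_0}^1$ contains $g$. At each later test, follow the child purse whose family contains $g$. It stays active through step $N$.

Suppose this purse has family $\mathcal H$ and counter $m$, and $x$ is tested. If $x\in g$, it keeps the fraction $\sigma=\rho Z_{m-1}^\rho(\mathcal H_x^1)/Z_m^\rho(\mathcal H)$ of its capital, and the bet is then settled. If $x\notin g$, it keeps the fraction $1-\sigma$, which by (2) is at least $Z_{m-1}^\rho(\mathcal H_x^0)/Z_m^\rho(\mathcal H)$. These ratios telescope, and the last numerator is at least 1. Hence
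$$W_N\ge\frac{\pi(\kappa)b_N}{Z_n^\rho(\mathcal G_{x_0}^1)}\prod_{t\in I}\rho\,\big[1+a_\theta(t)\lambda(\theta-y_t)\big].$$
By concavity, $\ln(1+av)\ge a\ln(1+v)$ for $a\in[0,1]$ and $v>-1$. So
$$\sum_{t\in I}\big[a_\theta(t)\ln(1+\lambda(\theta-y_t))+\ln\rho\big]\le\ln(1+W_N)+\ln\frac{\max_xZ_n^\rho(\mathcal G_x^1)}{\pi(\kappa)b_N}.$$
This also holds if no flag of $g$ is tested, because the right side is nonnegative.

Given the history and $x_t$, the number $a_\theta(t)$ is fixed and the decision to test is independent of $y_t$. For $x_t\in g$, the conditional mean of $\ln(1+\lambda(\theta-y_t))$ is at least
$$p\ln\frac q\theta+(1-p)\ln\frac{1-q}{1-\theta}=G.$$
Take expectations, and bound $\mathrm E\ln(1+W_N)$ by Jensen's inequality and Theorem 3.1. ∎

From now on $n$ is the power of two in $[N,2N)$. For fixed $(\theta,q,\rho)$, the middle term of $\Lambda$ is then $O(\ln\ln3N)$.

**Proof of the upper bounds in Theorems 1.1 and 1.2.** Take $\theta=\varepsilon$, so that $a_\theta=1$. Choose $q$ close to $p$ and $\rho$ close to 1, so that
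$$G':=\mathrm{KL}(p\|\varepsilon)-\mathrm{KL}(p\|q)-\ln(1/\rho)>0.$$
Lemma 3.3 gives $t_g(N)\le1+\Lambda/G'$. By Lemma 2.1(a) and (b), the last term of $\Lambda$ is at most $\frac4{1-\rho}\Phi_N(\mathcal G)$. This proves the upper bound of Theorem 1.1.

If $w=w(\mathcal G)$ is finite, Lemma 2.1(c) bounds the same term by $(w-1)\ln N+O(1)$. So $\Lambda\le(w+o(1))\ln N$. The algorithm does not depend on our choice of $q$ and $\rho$. We may therefore let $q\to p$ and $\rho\to1$ after $N\to\infty$, and then $G'\to\mathrm{KL}(p\|\varepsilon)$. ∎

**Proof of the upper bound in Theorem 1.4.** Choose rationals $p<q<\theta\le1/2$, so that $G>0$. By Lemma 3.3, the expected number of tests in $g$ at steps with $a_\theta=1$ is at most
$$1+\frac{\Lambda+N\ln(1/\rho)}{G}.$$
Here $\Lambda=O(\ln N)$ by Lemma 2.1(c) and (d).

At a step with $a_\theta<1$, (3) gives $(\theta-\varepsilon)S\ge\varepsilon-b_t$. The test probability is then at most $(\theta-\varepsilon)/(\theta-b_t)$, which tends to $1-\varepsilon/\theta$ as $t\to\infty$. Altogether,
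$$t_g(N)\le(1-\varepsilon/\theta)\,n_g(N)+N\ln(1/\rho)/G+o(N),$$
uniformly in $g$ and the environment. Let $N\to\infty$, then $\rho\to1$, then $\theta\to p$. ∎

## 4. LOWER BOUNDS

Fix a safe monitor. We first dispose of the linear case.

**LEMMA 4.1.** *Let $p<1/2$, and suppose $\mathcal G$ has a complete tree of depth $N$. There is a distribution over environments, each with a $p$-standard group $g\in\mathcal G$, under which on average $n_g(N)\ge N/2$ and $t_g(N)\ge(1-2\varepsilon)n_g(N)$.*

**Proof.** Walk down the tree, sending one flag at each node. With probability $\alpha=1/(2(1-p))$, turn right and use a Bernoulli$(p)$ label. Otherwise turn left and use the label 1. Let $g$ realize the path. For each fixed path, $g$ is $p$-standard.

Given the past, each label is a fair coin. An untested flag is therefore an error with probability $1/2$, and safety forces at least $(1-2\varepsilon)N$ tests in expectation. Each action is independent of the current turn. So the average of $t_g(N)$ is at least $\alpha(1-2\varepsilon)N$, while that of $n_g(N)$ is $\alpha N$. ∎

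This proves the last claim of Theorem 1.2. It also proves the "only if" part of Theorem 1.4, since $1-2\varepsilon>1-\varepsilon/p$. For the coefficient in Theorem 1.4, repeat one attribute of $g$ with independent Bernoulli$(p)$ labels. Each untested flag is an error with probability at least $p$, so $t_g(N)\ge(1-\varepsilon/p)N$.

### 4.1 Episodes

For the rest of the section fix $p<\varepsilon<\theta\le1/2$ and $\eta\in(0,1)$. Put
$$K=\mathrm{KL}(p\|\theta),\qquad\Delta=\frac{\theta-p}2,\qquad z=\frac{\ln(1/\eta)}{8\Delta}.$$

Suppose an environment privately marks some flags as *fake* and gives them fresh Bernoulli$(\theta)$ labels. Up to a stopping time, let $U$, $F$ and $H$ be the expected numbers of fake flags, tested fake flags and other flags. An untested fake flag is an error with probability at least $\theta$. Safety therefore gives $\theta(U-F)\le\varepsilon(U+H)$, that is,
$$(\theta-\varepsilon)U\le\theta F+\varepsilon H.\tag{4}$$
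By monotone convergence, (4) also holds for unbounded stopping times.

An *episode* repeats one attribute with independent labels. Its *score* is the sum of $y-(p+\theta)/2$ over its tested flags. It is *exposed* when the score reaches $z$.

- A **fake episode** has Bernoulli$(\theta)$ labels and runs until it is exposed. Each test raises the score by $\Delta$ in expectation, and the score never exceeds $z+1$. By optional stopping, the expected number of tests is at most $C_0=(z+1)/\Delta$.
- An **honest episode of stretch $R\ge2$** has Bernoulli$(p)$ labels. Let $\ell\ge1$ be the expected length, given the history, of a fake episode run in its place. The honest episode ends at exposure, after $\lceil R\ell\rceil$ flags, or after $m(R)=\lceil\ln R/(\eta K)\rceil$ tests, whichever comes first.

Lemma 4.3 will show that $\ell$ is finite wherever we use it.

**LEMMA 4.2.** *Given any history with $\ell<\infty$, the expected number $\bar t$ of tests in an honest episode of stretch $R$ satisfies*
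$$\bar t\ge f(R):=\frac{(1-\eta)\ln R-\ln2}{(1+\eta)K}.$$

**Proof.** Run the honest stopping rule with Bernoulli$(p)$ labels and with Bernoulli$(\theta)$ labels. Let $P$ and $Q$ be the resulting laws of the actions and tested labels. By the chain rule, $\mathrm{KL}(P\|Q)=K\bar t$.

Let $E$ be the event that the episode reaches $\lceil R\ell\rceil$ flags. Under $Q$ the episode is an initial part of a fake episode, so $Q(E)\le1/R$ by Markov's inequality.

Under $P$, Hoeffding's lemma shows that $\exp(8\Delta\cdot\text{score})$ is a supermartingale. Exposure therefore has probability at most $e^{-8\Delta z}=\eta$. The probability of reaching $m(R)$ tests is at most $\bar t/m(R)$. Hence $P(E)\ge1-\eta-\bar t/m(R)$.

Data processing, applied to the indicator of $E$, gives
$$K\bar t\ge P(E)\ln\frac1{Q(E)}-\ln2\ge(1-\eta)\ln R-\eta K\bar t-\ln2.\qquad∎$$

### 4.2 Walks

Put $\delta=\min\{1,(\theta-\varepsilon)/(8\varepsilon)\}$. Take a $\mathcal G$-tree with a number $\alpha_v\in(0,\delta/2]$ at each internal node $v$. A *walk* starts at the root and flips an independent coin at each node:

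- With probability $\alpha_v$, it runs an honest episode of stretch $\delta/\alpha_v$ on the label of $v$ and turns right.
- Otherwise it runs a fake episode on that label and turns left.

If the tree is a $\mathcal G_{x_0}^1$-tree, the walk may be preceded by an *opening* honest episode on $x_0$, of stretch $R_0$. If there is no opening episode, set $R_0=0$. After the leaf is reached, the stream continues with Bernoulli$(p)$ labels.

**LEMMA 4.3.** *Every $\ell$ that arises in a walk is almost surely finite. If the walk visits $\bar n$ internal nodes in expectation, then it sends at most $C_1(\bar n+R_0)$ flags in expectation, including the opening episode. The constant $C_1$ depends only on $p,\varepsilon,\theta,\eta$.*

**Proof.** Apply (4) to a single fake episode at the start of the stream. Its expected length is at most $\theta C_0/(\theta-\varepsilon)$. So the opening episode has length at most $H_0=2R_0\theta C_0/(\theta-\varepsilon)$.

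Let $U_i$ and $H_i$ be the expected numbers of fake and honest flags through the $i$th visited node. Suppose that $H_{i-1}<\infty$. Stop the walk just before its $i$th episode if that episode is honest, just after it if it is fake, or at a leaf if one comes sooner. Then (4) gives
$$(\theta-\varepsilon)U_i\le\theta C_0i+\varepsilon H_{i-1}<\infty.$$
So $\ell$ is almost surely finite at the $i$th node.

Given the history, a node $v$ contributes $(1-\alpha_v)\ell$ fake flags in expectation. Its expected number of honest flags is at most
$$\alpha_v\lceil\delta\ell/\alpha_v\rceil\le2\delta\ell\le4\delta(1-\alpha_v)\ell.$$
Hence $H_i\le4\delta U_i+H_0<\infty$, which continues the induction.

For the whole walk, (4) now gives
$$(\theta-\varepsilon)U\le\theta C_0\bar n+\varepsilon(4\delta U+H_0)\le\theta C_0\bar n+\tfrac12(\theta-\varepsilon)U+\varepsilon H_0.$$
Since $U$ is finite, $U=O(\bar n+R_0)$. The same bound follows for $H\le4\delta U+H_0$. ∎

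The path depends only on the coins of the walk. Fixing the path gives an environment in which a fixed group, any one realizing the leaf, is $p$-standard and contains all honest episodes. It therefore suffices to bound from below the expected number of tests in honest episodes up to step $N$.

### 4.3 The Exact Constant

**Proof of the lower bound in Theorem 1.2.** Let $w=w(\mathcal G)<\infty$ and $R=N/\ln N$. By minimality of $w$, for every $D$ some $\mathcal G_{x_0}^1$ has a $(w-1,D)$-tree. For $w=1$ this tree is a single leaf.

Walk on such a tree with $\alpha_v=\delta/R$, after an opening episode of stretch $R$. Choose $D$ so large that the walk makes $w-1$ right turns with probability at least $1-\eta$.

Let $X$ be the total number of tests in honest episodes. By Lemma 4.2, $\mathrm E[X]\ge(1-\eta)wf(R)$. Also $X\le w\,m(R)=O(\ln N)$ always. Since $\bar n\le(w-1)R/\delta$, Lemma 4.3 and Markov's inequality show that the walk outlasts step $N$ with probability $O(1/\ln N)$. The tests after step $N$ thus contribute $O(1)$ to $\mathrm E[X]$.

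None of these constants depends on the monitor, so
$$t^*(\mathcal G,N)\ge(1-\eta)\,w\,f(N/\ln N)-O(1).$$
Divide by $\ln N$ and let $N\to\infty$. Then let $\eta\to0$ and $\theta\to\varepsilon$. ∎

### 4.4 Every Family and Every Horizon

**Proof of the lower bound in Theorem 1.1.** Fix $\theta=1/2$ and $\eta=1/4$. All constants below depend only on $p$ and $\varepsilon$. Write $t^*=t^*(\mathcal G,N)$ and $\Phi_n=\Phi_n(\mathcal G)$.

The opening episode alone gives $t^*\ge c\ln N-C$ for every family, by the argument of Section 4.3. Safety against a single fair-coin flag forces the first flag to be tested with probability at least $1-2\varepsilon$. So $t^*\ge1-2\varepsilon$, which lets us absorb additive constants. It remains to prove $t^*\ge c\,\Phi_N-C$.

Choose $\alpha_0\le\min\{1/8,\delta\}$ and constants $c_2,C_2>0$ such that, for all $0<\alpha\le\alpha_0$,
$$f(\delta/\alpha)\ge c_2\ln(1/\alpha),\qquad m(\delta/\alpha)\le C_2\ln(1/\alpha).$$
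Let $n=\lfloor\gamma N\rfloor$ for a small constant $\gamma$ to be chosen. If $n=0$, then $\Phi_N\le N<1/\gamma$ and we are done. Write $Z=Z^{1/2}$.

*The tree.* Start from the state $(\mathcal G,n)$. At a state $(\mathcal H,j)$, decrease $j$ as long as $j>0$ and $Z_j(\mathcal H)=Z_{j-1}(\mathcal H)$. If $j=0$, make a leaf. Otherwise make a node $v$, labelled by a point $x$ attaining the maximum in (2), with children $(\mathcal H_x^0,j-1)$ and $(\mathcal H_x^1,j-1)$. Both children have $Z$-value below $Z_j(\mathcal H)$, so both families are nonempty. Put
$$s=\frac{Z_{j-1}(\mathcal H_x^1)}{2Z_j(\mathcal H)}\in(0,\tfrac12),\qquad\alpha_v=\alpha_0s.$$
We walk on this tree with no opening episode.

*The potential.* The value $\ln Z$ equals $\Phi_n$ at the root and 0 at the leaves. A right turn lowers it by $\ln\frac1{2s}>0$. A left turn lowers it by $\ln\frac1{1-s}\in[s,2s]$. The expected drop $d_v$ at $v$ therefore satisfies
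$$\alpha_v\Big(\ln\frac1{2s}+\frac1{2\alpha_0}\Big)\le d_v\le\alpha_v\Big(\ln\frac1{2s}+\frac2{\alpha_0}\Big).$$
We have $\ln\frac1{\alpha_v}=\ln\frac1{2s}+\ln\frac2{\alpha_0}$ and $1\le\ln\frac2{\alpha_0}\le\frac1{2\alpha_0}$. It follows that
$$\alpha_v\ln\frac1{\alpha_v}\le d_v\le\frac2{\alpha_0}\,\alpha_v\ln\frac1{\alpha_v}.\tag{5}$$
From any node onward, the expected sum of the $d_v$ equals the potential of that node. Let $X$ again count the tests in honest episodes. Lemma 4.2 and (5) give
$$\mathrm E[X]\ge c_2\,\mathrm E\sum_{v\text{ visited}}\alpha_v\ln\frac1{\alpha_v}\ge\frac{c_2\alpha_0}2\,\Phi_n.$$

*The horizon.* By Lemma 4.3, the walk outlasts step $N$ with probability at most $C_1\gamma$. On this event, condition on the history through step $N$ and on the coins up to the episode containing flag $N+1$.

If that episode is honest, it has at most $C_2\ln(1/\alpha_v)\le C_2(\Phi_n+\ln(2/\alpha_0))$ tests, because $\ln\frac1{2s}\le\Phi_n$. By the left inequality of (5), the later honest episodes have at most $C_2\Phi_n$ tests in expectation. Consequently
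$$t^*\ge\frac{c_2\alpha_0}2\,\Phi_n-C_1C_2\gamma\Big(2\Phi_n+\ln\frac2{\alpha_0}\Big).$$
For small $\gamma$ this is at least $c_2\alpha_0\Phi_n/4-C$. Finally, Lemma 2.1(b) gives $\Phi_N\le\lceil N/n\rceil\Phi_n\le(2/\gamma+1)\Phi_n$. ∎

## 5. FUTURE WORK AND CONCLUSIONS

For $p<\varepsilon$, the tests that honest users must bear are determined up to constants by $\ln N+\Phi_N$. For a fixed family of finite Littlestone dimension, the width gives the exact leading term. Pooling is very effective when there are few malicious accounts. In the worst case, unlimited fake accounts remove its benefit to first order for any fixed number of honest ones.

Several questions remain. Our error guarantee is in expectation and concerns the stream as a whole, so attackers may use budget that honest users earned. The cost of high-probability guarantees, or of a separate guarantee for each group, is not determined here. We also assume that attackers cannot raise the error rate inside the honest group. Finally, Algorithm 2 keeps countably many purses and evaluates $Z$ exactly. It would be useful to know which families have an implementation as simple as Algorithm 1.

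## APPENDIX

### A. PROOF OF LEMMA 2.1

**(a)** Put $c=(1-\rho)/2$. We prove $Z_n^\rho(\mathcal H)^c\le Z_n^{1/2}(\mathcal H)$ by induction on $n$. The claim is immediate if $n=0$ or if $Z_n^\rho(\mathcal H)=Z_{n-1}^\rho(\mathcal H)$.

Otherwise (2) writes $V=Z_n^\rho(\mathcal H)$ as $V_0+\rho V_1$, where $V_0$ and $V_1$ are the values of the two children and $V_1<V$. Let $s=\rho V_1/V<\rho$. By induction,
$$Z_n^{1/2}(\mathcal H)\ge V_0^c+\tfrac12V_1^c\ge V^c\big[(1-s)^c+\tfrac12s^c\big].$$
The bracket is at least 1, since $(1-s)^c\ge1-cs/(1-s)\ge1-s/2$ and $s^c\ge s$.

**(b)** Cut a tree at depth $m$. The top part has weight at most $Z_m^{1/2}(\mathcal G)$, and each subtree below the cut has weight at most $Z_n^{1/2}(\mathcal G)$. This proves subadditivity. The second claim follows from $\Phi_1\le\ln(3/2)$.

**(c)** We use induction on $n$, for all $w$ and $D$ at once. The case $n=0$ is clear. For each $x$, either $\mathcal H_x^1$ has no $(w-1,D)$-tree or $\mathcal H_x^0$ has no $(w,D-1)$-tree, since otherwise the two trees could be joined at $x$. A family with no $(0,D)$-tree, or with no $(w,0)$-tree, is empty. Let $B=(1-\rho)^{1-D}$.

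In the first case, the bracket in (2) is at most $(n^{w-1}+n^{w-2})B\le(n+1)^{w-1}B$ when $w\ge2$, and at most $B$ when $w=1$. In the second case it is at most $(1-\rho)n^{w-1}B+\rho n^{w-1}B=n^{w-1}B$.

**(d)** A $(d+1,d+1)$-tree contains a complete tree of depth $d+1$. So Littlestone dimension $d$ implies $w(\mathcal G)\le d+1$. Conversely, take a complete $\mathcal G$-tree of depth $w+D$ with root label $x$. Its right subtree is a $\mathcal G_x^1$-tree and can be pruned to a $(w,D)$-tree. So infinite dimension implies infinite width. ∎

### B. PROOF OF COROLLARY 1.3

Let $A=1+k/h$. By Theorem 1.1, it suffices to show that $\Phi_N=\Theta(h\ln A)$.

**Upper bound.** The labels along any path of a $\mathcal G$-tree are distinct, so the path has $r\le h$ right turns and at most $k$ left turns. A random path that turns right with probability $1/(2A)$ reaches the corresponding leaf with probability at least $2^{-r}A^{-h}(1-\frac1{2A})^k$. These probabilities sum to 1 over the leaves. Hence
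$$\Phi_N\le h\ln A+k/A\le2h\ln A,$$
where we used $-\ln(1-v)\le2v$ for $0\le v\le1/2$ and $\ln A\ge1-1/A$.

**Lower bound.** Asking about the accounts in order gives an $(h,k)$-tree. It has depth less than $N$ and $\binom{h+k}h\ge A^h$ leaves, each of weight at least $2^{-h}$. If $k\ge3h$, this gives $\Phi_N\ge h\ln(A/2)\ge\frac h2\ln A$.

If $k<3h$, use a complete tree of depth $d=\min\{h,k\}$, which has weight $(3/2)^d$. Since $h\ln A\le k\le3d$, we get $\Phi_N\ge\frac13\ln(3/2)\,h\ln A$. ∎
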